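# Longest-Queue-First Is Order-Optimal for Multiserver Jobs on Many Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs in a computing cluster differ by orders of magnitude both in how many servers they occupy and in how long they run. Hong and Wang found the optimal order of the mean waiting time in regimes where server needs grow with the number of servers $n$ while service rates stay constant. We let the service rates scale as well. We consider a fixed number of job types whose arrival rates, server needs and service rates scale as arbitrary powers of $n$, as does the slack capacity. We assume that server needs are polynomially smaller than the slack, and that each type's hazard rate is within a constant factor of its service rate.

For every such regime with Halfin–Whitt or heavier traffic, we determine the optimal order of the mean waiting time over all preemptive policies that do not know realized service times. It is an explicit power of $n$, multiplied in an explicit set of regimes by $\sqrt{\log n}$. We prove that Longest-Queue-First attains this order in all of these regimes, although it uses no arrival or service rates. In contrast, there is a two-type regime in which First-Come-First-Serve and both static priority policies, including Smallest-Need-First, lose a polynomial factor.

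## 1 Introduction

A multiserver job holds several servers at once for the whole of its service. Such jobs are typical of modern clusters, and they are extremely heterogeneous. In the Borg traces studied by Tirmazi et al. (2020), the resource consumption of jobs spans many orders of magnitude.

Hong and Wang (2024) obtained sharp results on scheduling these jobs in large systems. They measure delay by the *waiting time*, the time a job spends in the system without being served. In a large system this can be a vanishing part of the response time, so approximating the optimal response time says little about it. Under heavy-traffic and commonness assumptions, they show that the static priority policy Smallest-Need-First (SNF) achieves the optimal order of the mean waiting time.

Their analysis keeps the service rates constant. The job that frees the most servers is then, up to a constant factor, also the job that carries the most work, so it is clear which jobs should wait. This fails once durations are as varied as needs. A wide, short job is the right one to delay during a brief overload, and a narrow, long job is the right one to delay during a sustained overload. A system with many time scales has overloads of all lengths at once. We therefore ask:

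- *What is the optimal order of the mean waiting time when needs and durations both scale?*
- *Does one simple policy achieve it across regimes?*

### 1.1 Model and performance metric

There are $n$ servers and $I$ job types. Type $i$ jobs arrive as a Poisson process of rate $\lambda_i$, need $\ell_i$ servers, and have independent service times with mean $1/\mu_i$. Jobs can be preempted and resumed. We write

$$
w_i=\frac{\ell_i}{\mu_i},\qquad a_i=\lambda_iw_i,\qquad \sigma_i=\sqrt{a_i\ell_i},\qquad \delta=n-\sum_i a_i .
$$

Here $w_i$ is the mean *work* of a job and $\delta$ is the *slack capacity*. The *offered load* $a_i$ is the mean number of servers that type $i$ would occupy if nobody waited, and $\sigma_i$ is the standard deviation of that number. Let $\lambda=\sum_i\lambda_i$, $\sigma=\max_i\sigma_i$ and $\ell_{\max}=\max_i\ell_i$. The metric is the mean waiting time $\mathbb E[T^w]$ over all jobs.

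### 1.2 Scaling regimes

We keep $I$ fixed and let each of $\lambda_i,\ell_i,\mu_i,\delta$ scale as its own power of $n$, with $\ell_{\max}$ polynomially smaller than $\delta$. Service times have hazard rates within constant factors of $\mu_i$, which includes the exponential case.

Traffic is *heavy* if $\delta=O(\sigma)$, and the boundary $\delta=\Theta(\sigma)$ is the Halfin–Whitt regime. We make no commonness assumption, so any type may carry a vanishing share of the load.

### 1.3 Results

Section 4 gives the formal statements. In heavy traffic we prove the following.

- **The optimal order.** Every policy that does not know realized service times has $\mathbb E[T^w]=\Omega(\Lambda/\lambda)$, where $\Lambda$ is given by the max–min formula (2)–(3).
- **One policy for all these regimes.** Longest-Queue-First (LQF), which equalizes the numbers of *waiting* jobs of the different types, has $\mathbb E[T^w]=\Theta(\Lambda/\lambda)$.
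- **Static priorities fail.** In one two-type regime, the mean queue length is $\Theta(n^{1/2})$ under LQF. It is $\Omega(n^{2/3})$ under the $c\mu$ rule, and $\Omega(n^{7/6})$ under both SNF and First-Come-First-Serve (FCFS).

Two cases illustrate the formula. If every type carries a constant share of the load, the optimal mean queue length is $\Theta(n/\delta)$, however different the needs and durations are. On the other hand, the optimum need not be a pure power: there is an ordinary two-class M/M/$n$ queue in which it is $\Theta(\sqrt{n\log n})$.

### 1.4 Technical challenges

With constant service rates, the total work in the queue and its total server need are comparable, so one workload bound per subsystem controls the system. Here they can differ by any power of $n$. Moreover, the best type to delay depends on the time scale, and a type with little load cannot absorb a large overload.

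A further difficulty is that fast fluctuations take unusually large values many times before the slowest type relaxes. A union bound over these episodes loses a logarithmic factor. To avoid this loss, we give each *set* of types its own time-varying backlog allowance, and we apply a drift argument to the largest excess over these allowances.

### 1.5 Organization of the paper

Section 2 discusses related work. Sections 3 and 4 give the model and the theorems, and Section 5 collects preliminaries. The theorems are proved in Sections 6, 7 and 8.

## 2 Related work

**Multiserver jobs in large systems.** The closest work is Hong and Wang (2024). We take from it the model, the metric, and the use of subsystems and of an infinite-server coupling. Their theorems also allow non-polynomial scalings, and needs as large as a constant fraction of $\delta$. Ours do not cover those cases. Wang et al. (2021) and Anselmi and Doncel (2024) give conditions for a vanishing queueing probability. Grosof and Ayhan (2025) analyze FCFS when jobs need either one server or all of them.

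**Optimal multiserver-job scheduling.** Grosof et al. (2022) and Xie et al. (2026) obtain heavy-traffic optimal mean response time with known durations, for a fixed number of servers and a fixed job distribution. Zychlinski et al. (2023) prove finite-horizon many-server optimality of an index rule. These results do not give the order of the waiting time when the ratios of service rates diverge.

**Multiclass many-server queues.** For unit needs and service rates of a common order, asymptotically optimal policies come from diffusion control (Harrison and Zeevi 2004, Atar et al. 2004, Atar and Gurvich 2014). LQF itself is classical and is related to the queue-ratio rules of Gurvich and Whitt (2009).

**Bandwidth sharing.** If jobs may run at fractional speeds, our model becomes a link shared by rate-limited flows. There, the bounds for balanced fairness (Bonald and Proutière 2004) are a counterpart of our $O(n/\delta)$ special case. In general, $\Lambda$ can be polynomially smaller than $n/\delta$.

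**Origins of the proof ideas.** Bounding the backlog of every set of queues by a concave function of its size is the standard method for LQF on one server with adversarial input (Dietz and Sleator 1987, Bar-Noy et al. 2003; see also Damaschke and Zhou 2005). Our potential is a weighted, time-varying version of it. Splitting a fluctuation into frequency bands and assigning them to different flexible loads is an idea from demand response (Barooah et al. 2015). We use it only in the analysis.

## 3 Model

**System state.** Let $X_i(t)$, $Z_i(t)$ and $Q_i(t)=X_i(t)-Z_i(t)$ count the type $i$ jobs in the system, in service and waiting. Jobs arrive on the whole time axis, and before time $0$ every job is served from its arrival. From time $0$ on we require $\sum_i\ell_iZ_i\le n$. For a process $f$, put

$$
\langle f\rangle=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E f(u)\,du .
$$

Following Little's law, we define $\mathbb E[T^w]=\langle\sum_iQ_i\rangle/\lambda$. This is the steady-state mean waiting time whenever the mean queue lengths converge to their steady-state values.

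**Scheduling policies.** A policy may preempt at no cost. It may use all parameters, the entire observed history, and independent randomness. It does not see future arrivals or the service times of unfinished jobs. Given the history, the remaining service times are therefore independent, and each has the law determined by the job's type and attained service.

*Longest-Queue-First* acts at time $0$ and at every arrival and departure. It puts every job in the queue of its type, and then repeatedly moves a job from a longest queue into service. It stops when the queues are empty or the chosen job does not fit. Ties and the order within a type are arbitrary.

**Scaling regimes.** For $f=\Theta(n^x)$ and $g=\Theta(n^y)$, we write $f\prec g$, $f\preceq g$ and $f\asymp g$ when $x<y$, $x\le y$ and $x=y$, respectively.

**Assumption 1 (Polynomial scaling).** The number of types is fixed, and each of $\lambda_i,\ell_i,\mu_i,\delta$ is $\Theta(n^x)$ for some real $x$.

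**Assumption 2 (Maximal server need).** $\ell_{\max}\prec\delta$.

**Assumption 3 (Service times).** For a constant $\kappa\ge1$, the hazard rate of the type $i$ service time lies in $[\mu_i/\kappa,\kappa\mu_i]$ at all ages.

## 4 Main results

Suppose that $\delta\preceq\sigma$. A *height* is a power $s=n^x$ with $\delta\preceq s\preceq\sigma$.

The formula has the following interpretation. A type $m$ with $\sigma_m\succeq s$ routinely exceeds its mean load by $s$ servers for a time of order $a_mw_m/s^2$. Such a *surge* contains work $a_mw_m/s$. To absorb it with type $i$ jobs, we must delay enough of them to free $s$ servers and to store this work. Accordingly, define

$$
q_{i,m}(s)=\max\Big\{\frac{s}{\ell_i},\ \frac{a_mw_m}{s\,w_i}\Big\},\qquad q_i(s)=\max_{m:\ \sigma_m\succeq s}q_{i,m}(s). \tag{1}
$$

Only a type with load above $s$ can do this. Comparing quantities by their exponents, let $M$ be the power of $n$ given by

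$$
M=\max_{\delta\preceq s\preceq\sigma}\ \min_{i:\ a_i\succ s}\ q_i(s), \tag{2}
$$

and let

$$
\Lambda=\begin{cases}M\sqrt{\log n}&\text{if }\min_{i:\,a_i\succeq s}q_i(s)\asymp M\text{ for some height }s\succ\delta,\\ M&\text{otherwise.}\end{cases} \tag{3}
$$

The minimum in (2) is over a nonempty set, because Assumption 2 gives

$$
\sigma_m\succeq s\succeq\delta\quad\Longrightarrow\quad a_m=\sigma_m^2/\ell_m\succ s. \tag{4}
$$

The exponent of this minimum is piecewise linear and upper semicontinuous in the exponent of $s$, so the maximum is attained. Also $M\succeq\delta/\ell_{\max}\succ1$.

**Theorem 1 (Mean waiting time lower bound).** *Under Assumptions 1–3, if $\delta\preceq\sigma$, then every policy has*

$$
\mathbb E[T^w]=\Omega(\Lambda/\lambda),
$$

*with a constant that does not depend on the policy.*

**Theorem 2 (Mean waiting time under LQF).** *Under Assumptions 1–3, if $\delta\preceq\sigma$, then*

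$$
\mathbb E[T^w]^{\rm LQF}=O(\Lambda/\lambda),
$$

*so LQF is order-optimal. If instead $\delta\succ\sigma$, then $\mathbb E[T^w]^{\rm LQF}=O(\exp(-n^c))$ for some $c>0$.*

The constants depend on $I$, on $\kappa$, and on the exponents and implied constants in Assumption 1.

**Theorem 3 (FCFS and static priorities).** *Take two types with exponential service times and*

$$
\ell_1=1,\quad \mu_1=\tfrac1n,\qquad \ell_2=\lceil n^{1/3}\rceil,\quad\mu_2=1,\qquad \delta=\sqrt n,\quad a_1=a_2 .
$$

*The mean queue length $\lambda\mathbb E[T^w]$ is $\Theta(n^{1/2})$ under LQF. It is $\Omega(n^{2/3})$ under preemptive priority to type 2 (the $c\mu$ rule). It is $\Omega(n^{7/6})$ under preemptive priority to type 1 (SNF) and under FCFS.*

**Corollary 1 (Two special cases).** *Under Assumptions 1–3, the optimal mean queue length and the mean queue length under LQF are both:*

*(a) $\Theta(n/\delta)$, if $\delta\preceq\sigma$ and $a_i\asymp n$ for all $i$;*

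*(b) $\Theta(\sqrt{n\log n})$, if $I=2$, $\ell_1=\ell_2=\mu_1=1$, $\mu_2=1/n$, $a_2=n^{3/5}$ and $\delta=n^{2/5}$.*

## 5 Proof roadmap and preliminaries

Both bounds compare the system with the infinite-server system fed by the same jobs. The lower bound examines one window of a well-chosen length. The upper bound assigns the fluctuations at each scale to a suitable type, and shows that LQF rarely falls far behind this assignment.

Let $X_i^\infty(t)$ count the type $i$ jobs in the infinite-server system, which is stationary. Put $Y_i=\ell_iX_i^\infty-a_i$ and $Y=\sum_iY_i$.

For a job $\alpha$ present in the actual system, let $\xi_\alpha$ be its remaining service time and $v_\alpha$ its waiting time so far. The job has left the infinite-server system exactly when $\xi_\alpha\le v_\alpha$, and it has received $\min(\xi_\alpha,v_\alpha)$ more service there. Summing over the type $i$ jobs present, define

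$$
D_i=\sum_\alpha\mathbf 1\{\xi_\alpha\le v_\alpha\}=X_i-X_i^\infty,\qquad d_i=\mu_i\sum_\alpha\min(\xi_\alpha,v_\alpha).
$$

We call $w_id_i$ the *backlog* of type $i$. It is nonnegative and starts at $0$. Its time derivative is

$$
g_i:=w_i\dot d_i=\ell_i(X_i^\infty-Z_i)=\ell_i(Q_i-D_i). \tag{5}
$$

**Lemma 1 (Backlog and late jobs).** *Under any policy and at any fixed time, $\mathbb Ed_i\le\kappa\,\mathbb ED_i$. For each $x>0$, with probability at least $1-2e^{-x}$,*

$$
d_i/(2\kappa)-x\le D_i\le2\kappa d_i+2x .
$$

*Proof.* Condition on the history, which fixes the $v_\alpha$. Let $h_\alpha$ be the cumulative hazard of $\xi_\alpha$, evaluated at $\min(\xi_\alpha,v_\alpha)$. Then $h=\sum_\alpha h_\alpha$ lies in $[d_i/\kappa,\kappa d_i]$. Integrating against the law of $\xi_\alpha$ gives

$$
\mathbb Eh_\alpha=\mathbb P(\xi_\alpha\le v_\alpha),\qquad \mathbb E\big[z^{\mathbf 1\{\xi_\alpha\le v_\alpha\}}e^{-(z-1)h_\alpha}\big]=1\quad(z>0).
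$$

The first identity proves the bound on means. By independence, the second gives $\mathbb E[z^{D_i}e^{-(z-1)h}]=1$. Now apply Markov's inequality with $z=2$ and $z=1/2$. ∎

Below, $\|\cdot\|_\nu$ is the $L^\nu$ norm.

**Lemma 2 (Infinite-server fluctuations).** *Let $J$ be an interval of length $T$ and let $f:J\to[0,1]$ be measurable. There is $c=c(\kappa)>0$ such that*

$$
\mathbb P(|Y_m(t)|\ge y)\le2e^{-c\min\{y^2/\sigma_m^2,\ y/\ell_m\}},\qquad
\mathbb P\Big(\Big|\int_JfY_m\Big|\ge y\Big)\le2e^{-c\min\{y^2/(a_mw_mT),\ y/w_m\}}. \tag{6}
$$

*If $a_m\ge\ell_m$, then for every $\nu\ge 1$,*

$$
\Big\|\sup_{[u,v]\subseteq J}\Big|\int_u^vY_m\Big|\Big\|_\nu=O\big(\sqrt{a_mw_mT}\big),\qquad
\Big\|\sup_J|Y_m|\Big\|_\nu=O\big(\sigma_m\sqrt{1+\mu_mT}\big). \tag{7}
$$

*Proof.* The variable $X_m^\infty(t)$ is Poisson with mean $a_m/\ell_m$. The integral in (6) is a centered sum over the Poisson process of jobs. If $\xi$ is a service time, Campbell's formula bounds its $k$th cumulant, for $k\ge2$, by $\lambda_mT\ell_m^k\,\mathbb E\xi^k\le\lambda_mT\,k!\,(\kappa w_m)^k$. Bernstein's inequality gives (6).

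We next claim that $\|\int_u^vY_m\|_\nu=O(\sqrt{a_mw_m(v-u)})$ for all $u<v$. For $v-u\ge1/\mu_m$ this follows from the second bound in (6). For shorter intervals it follows from $\|Y_m(t)\|_\nu=O(\sigma_m)$. Dyadic chaining with $\nu>2$ now gives the first bound in (7).

The arrivals and the departures of a stationary infinite-server queue are each Poisson processes of rate $\lambda_m$. Doob's inequality, applied to each of them, gives the second bound in (7). ∎

**Lemma 3 (Basic properties of LQF).** *Under LQF, let $\theta=\max_iQ_i$. Then*

$$
\ell_i\min\{\theta-1-D_i,\ X_i^\infty\}\le g_i\le\ell_i\min\{\theta-D_i,\ X_i^\infty\}, \tag{8}
$$

$$
\sum_ig_i\le Y-\delta+\ell_{\max}\quad\text{whenever }\theta>0. \tag{9}
$$

*Moreover, $\langle\theta^2\rangle\le n^{O(1)}$.*

*Proof.* For each type, either $Z_i=0$ or $Q_i\ge\theta-1$. With (5), this gives (8). If $\theta>0$, fewer than $\ell_{\max}$ servers are idle, which gives (9).

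Let $W$ be the total remaining work. Its input is compound Poisson, so

$$
\tfrac{d}{dt}\mathbb EW^3\le3\,\mathbb E\Big[W^2\Big(n-\delta-\sum_i\ell_iZ_i\Big)\Big]+n^{O(1)}(1+\mathbb EW).
$$

When $\theta>0$, the factor multiplying $W^2$ is at most $-1$ for large $n$. When $\theta=0$, at most $n$ jobs are present, so $\mathbb E[W^2\mathbf 1\{\theta=0\}]\le n^{O(1)}$. Hence $\frac d{dt}\mathbb EW^3\le-\mathbb EW^2+n^{O(1)}$, and $\langle W^2\rangle\le n^{O(1)}$. Given the history, the mean of $W$ is at least $\theta\min_iw_i/\kappa$. Jensen's inequality finishes the proof. ∎

## 6 Proof of Theorem 1 (mean waiting time lower bound)

For $S\subseteq[I]=\{1,\dots,I\}$, let $\delta_S=\delta+\sum_{i\notin S}a_i$ be the slack of the subsystem $S$.

**Lemma 4 (Window inequality).** *Let $s$ be a height and $m\in S$, with $\delta_S\preceq s\preceq\sigma_m$. Every policy with finite mean waiting time satisfies*

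$$
\sum_{i\in S}\frac{\langle Q_i\rangle}{q_{i,m}(s)}=\Omega(1).
$$

*If $\delta_S\prec s$, the sum is $\Omega(\sqrt{\log n})$. The constants do not depend on the policy.*

*Proof.* Let $T=a_mw_m/s^2$, so that $T\succeq1/\mu_m$. Let $\mathcal W$ be the work done on the types in $S$ during $[t,t+T]$. Let $\widehat{\mathcal W}$ be the work that would be done on them if no job waited after time $t$. Then $\mathcal W\le\min\{nT,\widehat{\mathcal W}\}$.

A type $i$ job $\alpha$ present at time $t$ contributes $\ell_i\int_0^T\mathbf 1\{x<\xi_\alpha\le x+v_\alpha\}\,dx$ more to $\widehat{\mathcal W}$ than to the work of the infinite-server system in this window. Given the history,

$$
\mathbb P(x<\xi_\alpha\le x+v_\alpha)\le e^{-\mu_ix/\kappa}\big(1-e^{-\kappa\mu_iv_\alpha}\big)\le\kappa^2e^{-\mu_ix/\kappa}\,\mathbb P(\xi_\alpha\le v_\alpha).
$$

Since $\min\{\ell_i,w_i/T\}=s/q_{i,m}(s)$, it follows that

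$$
\mathbb E\widehat{\mathcal W}/T\le n-\delta_S+b(t),\qquad b(t):=\kappa^3s\sum_{i\in S}\frac{\mathbb ED_i(t)}{q_{i,m}(s)} .
$$

Let $\zeta$ be the centered contribution to $\widehat{\mathcal W}/T$ of the type $m$ jobs that arrive after $t$. It is independent of the rest of $\widehat{\mathcal W}$, and its law does not depend on $t$. By (5) and Jensen's inequality,

$$
\frac1T\sum_{i\in S}w_i\big(\mathbb Ed_i(t)-\mathbb Ed_i(t+T)\big)=\frac{\mathbb E\mathcal W}{T}-(n-\delta_S)\le\mathbb E\min\{\delta_S,\ b(t)+\zeta\}. \tag{10}
$$

By (5) and $d_i\ge0$, we have $\int_0^t\mathbb ED_i\le\int_0^t\mathbb EQ_i$. Lemma 1 then gives $\int_0^t\mathbb Ed_i=O(t)$ for fixed $n$. As $\mathbb Ed_i$ is Lipschitz, $\mathbb Ed_i(t)=O(\sqrt t)$. The time average of the left side of (10) therefore tends to $0$. Applying Jensen's inequality to the time average of the right side, we obtain

$$
0\le\mathbb E\min\{\delta_S,\ b+\zeta\},\qquad b:=\kappa^3s\sum_{i\in S}\frac{\langle Q_i\rangle}{q_{i,m}(s)} .
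$$

Now $\min\{\delta_S,x\}$ equals $x-(x-\delta_S)^+$ and is at most $\delta_S-x^-$. Hence

$$
b\ge s\,\mathbb P(\zeta\ge\delta_S+s),\qquad \delta_S\ge s\,\mathbb P(\zeta\le-b-s). \tag{11}
$$

The variable $T\zeta$ is a centered compound Poisson sum. It has $\lambda_mT=(a_m/s)^2$ terms on average, each with second moment $\Theta(w_m^2)$ and third moment $O(w_m^3)$. So $\zeta$ has standard deviation $\Theta(s)$. By the Berry–Esseen theorem, its distribution function is within $O(s/a_m)$ of the corresponding Gaussian one, and $s/a_m\prec1$ by (4).

The first inequality in (11) now gives $b=\Omega(s)$. If $\delta_S\prec s$, the second shows that the Gaussian tail beyond $b+s$ is polynomially small. This forces $b=\Omega(s\sqrt{\log n})$. ∎

*Proof of Theorem 1.* We may assume that the mean waiting time is finite. If $\Lambda=M$, let $s$ attain the maximum in (2) and let $S=\{i:a_i\succ s\}$, so that $\delta_S\preceq s$. Otherwise take $s$ as in (3) and $S=\{i:a_i\succeq s\}$, so that $\delta_S\prec s$.

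In both cases, let $m$ maximize the order of $a_mw_m$ subject to $\sigma_m\succeq s$. Then $m\in S$ by (4), and $q_{i,m}(s)\asymp q_i(s)\succeq M$ for all $i\in S$. Lemma 4 gives $\langle\sum_iQ_i\rangle\ge\max_i\langle Q_i\rangle=\Omega(\Lambda)$. ∎

## 7 Proof of Theorem 2 (mean waiting time under LQF)

First suppose that $\delta\succ\sigma$. By (5) and (9), for large $n$,

$$
\sum_iw_i\dot d_i\le(Y-\delta/4)^+-\tfrac\delta2\mathbf 1\{\theta>0\}.
$$

Backlogs are nonnegative, so (6) gives $\langle\mathbf 1\{\theta>0\}\rangle\le\exp(-n^c)$ for some $c>0$. The claim follows from Lemma 3 and the Cauchy–Schwarz inequality.

From now on, $\delta\preceq\sigma$. Since $\sum_iQ_i\le I\theta$, it suffices to prove that $\langle\theta\rangle=O(\Lambda)$.

We use constants $A,\omega,C_1,\varepsilon,K$, chosen in this order, with $\varepsilon\le1\le K$. We then take $n$ large. The letter $C$ denotes constants that depend only on the sequence of systems and on $A$. Constants written $C_\omega$ may also depend on $\omega$. Neither kind depends on $C_1$, $\varepsilon$ or $K$.

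### 7.1 Assigning surges to job types

**Guards.** Choose heights $s_0\succ s_1\succ\dots\succ s_R$ with $s_0\asymp\sigma$ and $s_R\asymp\delta$, where $R\ge0$. Include every height that has the order of some $a_i$ or $\sigma_m$. Include also enough heights that one type $j_r$ attains the minimum in (2) throughout $s_{r+1}\prec s\prec s_r$. We call $j_r$ the *guard* of $s_r$.

Letting $s$ tend to the two ends of this range gives, for $r<R$,

$$
a_{j_r}\succeq s_r,\qquad M\ell_{j_r}\succeq s_r,\qquad\text{and } M\ell_{j_r}\succ s_r\text{ if }\Lambda=M, \tag{12}
$$

$$
Mw_{j_r}\succeq a_mw_m/s_{r+1}\qquad\text{whenever }\sigma_m\succ s_{r+1}. \tag{13}
$$

The strict inequality in (12) holds because $q_{j_r}(s_r)\asymp\min_{i:a_i\succeq s_r}q_i(s_r)$, and by (3) this is $\prec M$ when $\Lambda=M$.

The guard of $s_R$ is the slack capacity. We represent it by a symbol $j_R\notin[I]$.

**Holders.** A *pair* is $p=(m,r)$ with $0\le r\le R$ and $\sigma_m\succeq s_r$. Its surges have work and duration

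$$
V_p=a_mw_m/s_r,\qquad T_p=V_p/s_r\succeq1/\mu_m .
$$

By (13),

$$
V_p\prec Mw_{j_r}\qquad(r<R). \tag{14}
$$

Call $p$ *critical* if no type $i$ has both $a_i\succ s_r$ and $q_{i,m}(s_r)\prec M$.

A guard may have too little load to absorb a surge at full height. We therefore give each pair a *holder* $k_p\in[I]$, which takes the overflow and satisfies

$$
a_{k_p}\succ s_r,\qquad M\ell_{k_p}\succeq s_r,\qquad Mw_{k_p}\succeq V_p. \tag{15}
$$

It is chosen as follows.

- If $p$ is not critical, choose $k_p$ so that all three relations are strict.
- If $p$ is critical and $\sigma_m\succ s_r$, take $k_p=j_{r-1}$. Then (12) and (13) give (15), with $M\ell_{k_p}\succ s_r$.
- If $p$ is critical and $\sigma_m\asymp s_r$, take a minimizer in (2) at $s=s_r$.

**Followers.** Define

$$
\hat a_i=a_i+\delta+\log n\sum_{r:\,j_r=i}s_r,\qquad P_i=\min\{M\ell_i,\hat a_i\},\qquad P_i^0=\min\{M\ell_i,a_i+\delta\}.
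$$

By (12), $P_i^0\le P_i\le CP_i^0\log n$. For a critical pair $p=(m,r)$, let

$$
\mathcal F_p=\big\{i:\ Mw_i\preceq T_p\min\{P_i^0,s_r\}\big\}.
$$

These *followers* are the types that can shed $M$ jobs within the duration of one surge.

**Lemma 5.** *Let $p=(m,r)$ be critical and $i\notin\mathcal F_p$. Then $T_pP_i^0\prec Mw_i$. If also $i\ne j_r$, then $P_i\le Cs_r$.*

*Proof.* Suppose that $P_i^0\succ s_r$. Then $M\ell_i\succ s_r$ and $a_i\succ s_r$, and $i\notin\mathcal F_p$ gives $Mw_i\succ V_p$. This contradicts criticality. So $P_i^0\preceq s_r$, and the first claim follows.

For the second claim, there is nothing to prove if $M\ell_i\preceq s_r$. Otherwise $a_i\preceq s_r$. Any $r'$ with $j_{r'}=i$ then has $s_{r'}\preceq a_i\preceq s_r$ and $r'\neq r$, so $s_{r'}\prec s_r$. Hence $\hat a_i\le Cs_r$. ∎

Fix $\eta>0$ smaller than the exponent gap in each of the finitely many strict relations above.

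### 7.2 Auxiliary processes

All processes in this subsection are stationary functions of the infinite-server system.

**Smoothed loads.** If $\sigma_m\succ s_r$, let $\tau=T_{(m,r)}(\Lambda/M)^2/\log n$, which is at most $T_{(m,r)}$. Set

$$
Y_m^r(t)=\frac1\tau\int_{t-\tau}^tY_m(u)\,du,\qquad B_m^r(t)=\int_{t-\tau}^t\Big(1-\frac{t-u}\tau\Big)Y_m(u)\,du .
$$

Otherwise set $Y_m^r=Y_m$ and $B_m^r=0$. Let $Y^r$ and $B^r$ be the sums over $m$. Then $Y^0=Y$ and $\dot B^r=Y-Y^r$. The guard $j_r$ will be charged with the band $Y^r-Y^{r+1}$, which is the derivative of $B^{r+1}-B^r$.

**Overflows.** For a pair $p=(m,r)$, define

$$
U_p(t)=\sup_{u\le t}\int_u^t(Y_m^r-\varepsilon s_r),
$$

$$
\Xi_p(t)=\sup_{u\le v\le t}\Big\{\frac1{V_p}\int_u^vY_m+\mathbf 1\{\sigma_m\asymp s_r\}\frac{|Y_m(v)|}{s_r}-\varepsilon\frac{t-u}{T_p}\Big\}.
$$

Thus $U_p$ is the overflow charged to the holder, and $\Xi_p\ge0$ measures the size of recent surges. Since $Y_m^r$ is an average of copies of $Y_m$ delayed by at most $T_p$, we have almost everywhere

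$$
0\le U_p\le V_p(\Xi_p+1),\qquad \dot U_p\ge Y_m^r-\varepsilon s_r,\qquad|\dot U_p|\le|Y_m^r|+s_r. \tag{16}
$$

To account for unusually large surges, let

$$
\beta_p=(\Xi_p-K)^+,\qquad\psi_p=\Xi_p\mathbf 1\{\Xi_p>K\},\qquad\chi_p(t)=\sup_{u\le t}\int_u^t(C_1\psi_p-\varepsilon).
$$

The function $\beta_p(t)+\varepsilon t/T_p$ is nondecreasing. Hence, almost everywhere,

$$
\dot\beta_p\ge-\varepsilon/T_p,\qquad\dot\chi_p\ge C_1\psi_p-\varepsilon. \tag{17}
$$

**Lemma 6 (Surge moments).** *Given $C_1$ and $\varepsilon$, there is $K$ such that $\|\Xi_p(t)\|_\nu=O(1)$ and $\|\chi_p(t)\|_\nu=O(T_p\log^4n)$ for every pair $p$ and every $\nu\ge1$.*

We prove this lemma in Section 7.5. Take $K$ from it.

Call a time *good* if the following hold for all indices.

- **(E1)** $|Y_i|\le(a_i+\delta)/\log n$, and $|Y_m|\le\varepsilon s_r$ whenever $\sigma_m\prec s_r$.
- **(E2)** $|Y_m^r|\le Cs_r(M/\Lambda)\log n$ and $|B_m^r|\le C(\Lambda/M)\,a_mw_m/s_r$.
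- **(E3)** $\Xi_p\le n^\eta$ and $\chi_p\le n^\eta T_p$.
- **(E4)** $d_i/(2\kappa)-M\le D_i\le2\kappa d_i+2M$.

Each fixed $t\ge0$ is good with probability at least $1-n^{-A}$. Indeed, (E1) follows from (6) and Assumption 2, (E3) from Lemma 6, and (E4) from Lemma 1 and $M\succ1$. For (E2), apply (6) with $y=Cs_r\sqrt{\log n}$ if $\sigma_m\preceq s_r$. If $\sigma_m\succ s_r$, apply it with

$$
y=C\sqrt{a_mw_m\tau\log n}=C(\Lambda/M)\,a_mw_m/s_r ,
$$

and note that $\lambda_m\tau\ge(a_m/s_r)^2/\log n$ is polynomially large by (4).

### 7.3 The potential function

We first build a set function whose increments have a gap. Let $w(S)=\sum_{i\in S}w_i$, and let $c(x)$ be the number of sets $S'\subseteq[I]$ with $w(S')>x$. For $\omega>1$, define

$$
F(S)=\int_0^{w(S)}\omega^{2c(x)}\,dx,\qquad\phi(S)=\omega^{2c(w(S))+1}.
$$

Then $0\le F(S)\le C_\omega w(S)$ and $\omega\le\phi(S)\le C_\omega$. The function $c$ is nonincreasing and drops at $w(S)$, so

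$$
\frac{F(S)-F(S\setminus i)}{w_i}\ge\omega\,\phi(S)\quad(i\in S),\qquad\frac{F(S\cup i)-F(S)}{w_i}\le\frac{\phi(S)}{\omega}\quad(i\notin S). \tag{18}
$$

For $S\subseteq[I]$, let $\mathcal O(S)$ be the set of pairs $(m,r)$ with $j_r\notin S$, and let $\mathcal C(S)$ be the critical pairs among them. Put $N=K\Lambda$ and

$$
e_i^S=\sum_{r:\,j_r=i}(B^{r+1}-B^r)+\sum_{p\in\mathcal O(S):\,k_p=i}U_p,\qquad
H_p(S)=M\beta_pF(S\cap\mathcal F_p)+\chi_p\sum_{i\in S\setminus\mathcal F_p}P_i .
$$

The *allowance* of $S$ and the *potential* are

$$
G(S)=NF(S)+\sum_{i\in S}e_i^S+\sum_{p\in\mathcal C(S)}H_p(S),\qquad
\Phi=\max_{S\subseteq[I]}\Big\{\sum_{i\in S}w_id_i-G(S)\Big\}.
$$

Since $G(\emptyset)=0$, we have $\Phi\ge0$.

The first term of $G$ separates the backlogs inside a maximizing set from those outside it. The second is the backlog that our assignment charges to $S$. The third raises the allowance during a large surge, and it is present only when the guard of that surge is outside $S$.

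Let

$$
N_S=N+M\sum_{p\in\mathcal C(S)}\beta_p,\qquad u_i^S=\sum_{p\in\mathcal O(S):\,k_p=i}|\dot U_p| .
$$

**Lemma 7 (The assignment is affordable).** *At almost every good time, for all $S$ and $i$,*

$$
-CN\le e_i^S/w_i\le CN_S,\qquad u_i^S\le\min\{C\ell_iN_S,\ a_i/4\},\qquad|\dot e_i^S|\le C\min\{\ell_iN_S,\ \hat a_i\}.
$$

*Proof.* Let $i=j_r$. By (E2) and (13), $|B^{r+1}-B^r|\le C\Lambda w_i$. By (E2) and (12), in either case of (3),

$$
|Y^r-Y^{r+1}|\le Cs_r(M/\Lambda)\log n\le C\min\{\Lambda\ell_i,\ \hat a_i\}.
$$

Now let $i=k_p$ with $p=(m,r)\in\mathcal O(S)$. If $p$ is critical, then $M(\Xi_p+1)\le2N_S$, so (15) and (16) give $U_p\le Cw_iN_S$. If $p$ is not critical, (E3) gives $U_p\le2n^\eta V_p=o(Mw_i)$.

By (16) and (E2), $|\dot U_p|\le Cs_r\log n=o(a_i)$. This is also $o(M\ell_i)$, unless $p$ is critical and $\sigma_m\asymp s_r$. In that case $|Y_m^r|=|Y_m|\le s_r\Xi_p$, so $|\dot U_p|\le s_r(\Xi_p+1)\le C\ell_iN_S$. Summing these bounds proves the lemma. ∎

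### 7.4 Drift of the potential

On a compact time interval, each function $\sum_{i\in S}w_id_i-G(S)$ becomes nonincreasing after we subtract a large multiple of $t$. The same is then true of $\Phi$. So all these functions are differentiable almost everywhere, and $\Phi(t)-\Phi(0)\le\int_0^t\dot\Phi$. At a common point of differentiability,

$$
\dot\Phi=\sum_{i\in S}g_i-\dot G(S)\qquad\text{for any maximizing set }S .
$$

For $i\in S$, let $\Psi_i$ be the sum of $\psi_p$ over the $p\in\mathcal C(S)$ with $i\notin\mathcal F_p$. Either $\Psi_i=0$ or $\Psi_i\ge1$.

Let $p=(m,r)\in\mathcal C(S)$ and $i\in S$, so that $i\neq j_r$. If $i$ is a follower, then $Mw_i/T_p\le C\min\{P_i,s_r\}$. If it is not, then $P_i\le C\min\{P_i,s_r\}$ by Lemma 5. Thus (17) gives, at almost every time,

$$
\dot G(S)\ge\sum_{i\in S}\big(\dot e_i^S+C_1P_i\Psi_i\big)-C_\omega\,\varepsilon\sum_{i\in S}\ \sum_{r:\,j_r\notin S}\min\{P_i,s_r\}. \tag{19}
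$$

**Lemma 8 (Drift bound).** *The constants $\omega,C_1,\varepsilon$ can be chosen so that, for large $n$ and at almost every good time,*

$$
\dot\Phi\le-\frac\delta2\,\mathbf 1\{\theta>\bar\vartheta\},\qquad\text{where }\ \bar\vartheta=\phi(\emptyset)\Big(N+M\sum_p\Xi_p\Big).
$$

*Proof.* Let $S$ be a maximizing set, and define

$$
\vartheta=N\phi(S)+\sum_{p\in\mathcal C(S)}M\beta_p\,\phi(S\cap\mathcal F_p).
$$

Then $\omega N_S\le\vartheta\le\bar\vartheta$. For $i\in S$, define $\vartheta_i$ by the same formula, with the sum restricted to the $p$ for which $i\in\mathcal F_p$. Then $\vartheta_i\ge\omega N$ and $\vartheta-\vartheta_i\le C_\omega M\Psi_i$.

**Step 1: the maximizing set is separated from its complement.** We claim that, if $\omega$ is large,

$$
D_i+1\le\vartheta/2\quad(i\notin S),\qquad D_i\ge2\vartheta_i\quad(i\in S). \tag{20}
$$

Let $i\notin S$. Maximality gives $w_id_i\le G(S\cup i)-G(S)$. Adding $i$ may remove pairs from $\mathcal O(S)$, but this only removes nonnegative terms from $G$. If $i\notin\mathcal F_p$, then $\chi_pP_i=o(Mw_i)$ by (E3) and Lemma 5. So (18) and Lemma 7 give

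$$
d_i\le\vartheta/\omega+CN_S\le C\vartheta/\omega .
$$

Let $i\in S$. Maximality gives $w_id_i\ge G(S)-G(S\setminus i)$. Removing $i$ adds to $\mathcal O(S)$ the pairs $p=(m,r)$ with $j_r=i$. Each adds at most $U_p$ to $G(S\setminus i)$, plus $H_p(S\setminus i)$ if it is critical. By (16), (E3), the definition of $\mathcal F_p$ and Lemma 5, this amount is $O(n^\eta V_p)$. By (14), it is $o(Mw_i)$. So (18) and Lemma 7 give

$$
d_i\ge\omega\vartheta_i-CN .
$$

These two bounds and (E4) give (20) for large $\omega$. We also take $\omega$ large enough that Lemma 7 and $P_i\le M\ell_i$ give

$$
|\dot e_i^S|+P_i\le\ell_i\vartheta,\qquad u_i^S\le\tfrac14\min\{\ell_i\vartheta,a_i\}. \tag{21}
$$

**Step 2: if $\theta\le\vartheta$, then $\dot\Phi\le0$.** Let $i\in S$. By (8) and (20),

$$
g_i\le\ell_i(\vartheta-2\vartheta_i)\le-\ell_i\vartheta+C_\omega M\ell_i\Psi_i .
$$

With (21), this gives $g_i-\dot e_i^S+P_i\le C_\omega M\ell_i\Psi_i$.

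On the other hand, $g_i\le\ell_iX_i^\infty\le2\hat a_i$ by (E1). So Lemma 7 also gives $g_i-\dot e_i^S+P_i\le C\hat a_i$.

Since $\Psi_i$ is either $0$ or at least $1$, the two bounds combine to

$$
g_i-\dot e_i^S\le C_\omega P_i\Psi_i-P_i .
$$

We take $C_1$ to be this constant $C_\omega$. By (19), $\dot\Phi\le-(1-C_\omega\varepsilon)\sum_{i\in S}P_i$. This is nonpositive when $\varepsilon$ is small.

**Step 3: if $\theta>\vartheta$, then $\dot\Phi\le-\delta/2$.** Put $Y^{R+1}=0$, so that $Y=\sum_{r=0}^R(Y^r-Y^{r+1})$. By the definition of $e_i^S$,

$$
Y-\sum_{i\in S}\dot e_i^S\le\sum_{r:\,j_r\notin S}\Big(Y^r-Y^{r+1}-\sum_{m:\,\sigma_m\succeq s_r}\dot U_{(m,r)}\Big)+\sum_{i\notin S}u_i^S .
$$

The $r$th bracket is at most $(I+1)\varepsilon s_r$. To see this, use (16) for the types with $\sigma_m\succeq s_r$, (E1) for the other types, and (E2) for $Y^{r+1}$. Together with (9) and (19), this gives

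$$
\dot\Phi\le-\delta+\ell_{\max}+C_\omega\varepsilon\sum_{r:\,j_r\notin S}s_r-\sum_{i\notin S}\big(g_i-u_i^S\big). \tag{22}
$$

For $i\notin S$, (8) and (20) give $g_i\ge\ell_i\min\{\vartheta/2,X_i^\infty\}\ge0$. If $i$ is not a holder, then $u_i^S=0$. If $i$ is a guard or a holder, then $a_i\succeq\delta$, so $\ell_iX_i^\infty\ge a_i/2$ by (E1). In that case (21) gives

$$
g_i-u_i^S\ge\tfrac14\min\{\ell_i\vartheta,a_i\}.
$$

So every term of the last sum in (22) is nonnegative, and by (12) the term with $i=j_r$ is at least $s_r/C$. For small $\varepsilon$, these terms cancel the terms $C_\omega\varepsilon s_r$ with $r<R$. What remains is $-\delta+\ell_{\max}+C_\omega\varepsilon s_R$, which is at most $-\delta/2$. ∎

*Proof of Theorem 2, concluded.* At almost every time, good or not, (5), (16) and (19) give

$$
\dot\Phi\le n+C_\omega\Big(\sigma+\sum_{m,r}|Y_m^r|\Big).
$$

The right side has $L^2$ norm $O(n)$. The times that are not good therefore contribute $O(n^{1-A/2})$ to the expected drift. Since $\Phi\ge0$ and $\mathbb E\Phi(0)<\infty$, integrating Lemma 8 gives

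$$
\langle\mathbf 1\{\theta>\bar\vartheta\}\rangle=O(n^{1-A/2}).
$$

By Lemma 6, $\mathbb E\bar\vartheta=O(\Lambda)$. By the Cauchy–Schwarz inequality,

$$
\langle\theta\rangle\le\mathbb E\bar\vartheta+\langle\theta^2\rangle^{1/2}\langle\mathbf 1\{\theta>\bar\vartheta\}\rangle^{1/2}.
$$

The polynomial bound on $\langle\theta^2\rangle$ in Lemma 3 does not depend on $A$. We can therefore fix $A$ at the outset so that the last term is $o(1)$. Thus $\langle\theta\rangle=O(\Lambda)$. ∎

### 7.5 Proof of Lemma 6

We use the following consequence of Markov's inequality twice. Suppose that $\|\Gamma_k\|_\nu=O(2^{3k/4})$ for every $\nu$, uniformly in $k$ and $n$. Then for every $c>0$ and every $\nu$,

$$
\mathbb P(\Gamma_k>c2^k)=O(2^{-\nu k}),\qquad\|(\Gamma_k-c2^k)^+\|_\nu=O(2^{-k}). \tag{23}
$$

**The bound on $\Xi_p$.** Let $\Gamma_k$ be the supremum of the sum of the first two terms in the definition of $\Xi_p(t)$, taken over $t-2^{k+1}T_p\le u\le v\le t$. We have $a_mw_mT_p=V_p^2$, and $\mu_mT_p\asymp1$ when $\sigma_m\asymp s_r$. So (7) gives $\|\Gamma_k\|_\nu=O(2^{k/2})$.

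The values of $u$ with $(t-u)/T_p\in[2^k-1,2^{k+1}-1]$ contribute at most $\Gamma_k-\varepsilon(2^k-1)$ to the supremum. Hence

$$
\Xi_p(t)\le\varepsilon+\sum_{k\ge0}(\Gamma_k-\varepsilon2^k)^+ ,
$$

and (23) bounds every moment of $\Xi_p(t)$. It also shows that restricting the supremum to $t-u\le LT_p$ changes its value with probability $O(L^{-\nu})$, for every $\nu$.

Since $\mathbb E\psi_p\le\mathbb E\Xi_p^2/K$, we can choose $K$ so that $C_1\mathbb E\psi_p\le\varepsilon/4$.

**The bound on $\chi_p$.** Let $\Gamma_k'=T_p^{-1}\int_{t-2^{k+1}T_p}^t(\psi_p-\mathbb E\psi_p)$. As $\psi_p\ge0$, the same dyadic split gives

$$
\chi_p(t)/T_p\le\varepsilon+\sum_{k\ge0}\big(C_1\Gamma_k'-\varepsilon2^{k-1}\big)^+ .
$$

Trivially $\|\Gamma_k'\|_\nu=O(2^k)$, so the terms with $2^k<\log^4n$ have total norm $O(\log^4n)$.

For the other terms, let $L=2^{k/2}\ge\log^2n$. We define a local version $\psi'(t)$ of $\psi_p(t)$ by three changes: restrict the supremum to $t-u\le LT_p$, delete the jobs that arrived before $t-2LT_p$, and cap the result at $L$.

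Since $\mu_mT_p\succeq1$, the expected number of deleted jobs still present at time $t-LT_p$ is at most $\kappa ne^{-cL}$ for some $c>0$. Hence $\mathbb P(\psi'(t)\ne\psi_p(t))=O(L^{-\nu})$ for every $\nu$. It follows that $\|\psi'(t)-\psi_p(t)\|_\nu=O(1/L)$. So replacing $\psi_p$ by $\psi'$ changes $\Gamma_k'$ by $O(L)$ in norm.

Now cut the window of integration, which has length $2L^2T_p$, into $\lceil L\rceil$ blocks of length $2LT_p$, the last possibly shorter. The integrals of $(\psi'-\mathbb E\psi')/T_p$ over alternate blocks are independent and centered, and each has norm $O(L)$. The Marcinkiewicz–Zygmund inequality gives $\|\Gamma_k'\|_\nu=O(L^{3/2})=O(2^{3k/4})$. By (23), these terms have total norm $O(1)$. ∎

## 8 Proofs of Corollary 1 and Theorem 3 (special cases, FCFS and static priorities)

*Proof of Corollary 1.* (a) Here $\sigma_i^2\asymp n\ell_i$. Given a height $s$, let $m$ maximize the order of $w_m$ subject to $\sigma_m\succeq s$. Then $q_m(s)\asymp\max\{s/\ell_m,n/s\}\asymp n/s$.

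Conversely, every type has $q_i(s)\succeq n/s$. If $\sigma_i\succeq s$, this follows from $q_{i,i}(s)\ge a_i/s$. Otherwise $s/\ell_i\succ n/s$. The minimum in (2) is therefore of order $n/s$, and $\Lambda=M\asymp n/\delta$.

(b) Here $\sigma_1\asymp n^{1/2}$ and $\sigma_2\prec\delta$, and both loads exceed every height. We get $q_1(s)\asymp n/s$ and $q_2(s)\asymp s$. So $M=n^{1/2}$, attained at $s=n^{1/2}\succ\delta$, and the first case of (3) applies.

In both parts, Theorems 1 and 2 finish the proof. ∎

*Proof of Theorem 3.* The claim for LQF is Corollary 1(a). For the other policies, we may assume that the mean waiting time is finite. Apply Lemma 4 with $S=\{1,2\}$, first for $(m,s)=(2,n^{2/3})$ and then for $(m,s)=(1,n^{1/2})$. This gives

$$
\frac{\langle Q_1\rangle}{n^{2/3}}+\frac{\langle Q_2\rangle}{n^{1/3}}=\Omega(1),\qquad
\frac{\langle Q_1\rangle}{n^{1/2}}+\frac{\langle Q_2\rangle}{n^{7/6}}=\Omega(1).
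$$

Under preemptive priority, the favored type sees an M/M/$k$ queue with load at most $1/2+o(1)$, so its mean queue length is $O(1)$. If type 2 is favored, the first inequality gives $\langle Q_1\rangle=\Omega(n^{2/3})$. If type 1 is favored, the second gives $\langle Q_2\rangle=\Omega(n^{7/6})$.

Under FCFS, whether a job that arrived after time $0$ is waiting behind another waiting job does not depend on its own type. Hence $\langle Q_1\rangle\le1+(\lambda_1/\lambda)\langle Q_1+Q_2\rangle$, where $\lambda_1/\lambda\asymp n^{-2/3}$. The second inequality then gives $\langle Q_1+Q_2\rangle=\Omega(n^{7/6})$. ∎

## 9 Conclusion and future work

Under Assumptions 1–3 and in heavy traffic, the optimal order of the mean waiting time is set by the surge that is most expensive to absorb. When durations scale, the best type to delay changes with the length of the surge, and static priorities can lose polynomial factors. Equalizing the queues loses only a constant factor.

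Several questions remain:

1. Our constant is doubly exponential in the number of types. What is the true dependence?
2. What is the optimal order without preemption when durations scale?
3. Does the formula extend to service times whose hazard rates vanish or diverge, such as Erlang or deterministic ones?
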